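# What the Admission Cost Buys: Optimal Synthetic-Powered Outlier Detection with FDR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic-powered multiple testing accepts a worst-case false discovery rate (FDR) of $\alpha+\varepsilon$ in exchange for better performance at level $\alpha$ when the synthetic data are good. We determine how much real data the admission cost $\varepsilon$ can buy in outlier detection. The answer is an explicit asymptotic formula for the effective sample size, which no valid procedure can exceed. We introduce `TiltBH`, which comes arbitrarily close to this bound. In finite samples, it controls the FDR at $\alpha$ when the synthetic distribution is correct and at $\alpha+\varepsilon$ for every synthetic distribution. In comparison, the existing `SynthBH` procedure never triples the effective sample size, whatever the cost and the amount of synthetic data. More generally, every guardrail that confines the discoveries to those of real-data Benjamini–Hochberg at level $\alpha+\varepsilon$ is strictly suboptimal. With abundant synthetic data and a large standardized cost $\eta$, such guardrails multiply the sample size by at most $e^{(1/2+o(1))\eta^2}$, whereas the optimum is $e^{(1+o(1))\eta^2}$.

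## 1 Introduction

Screening a large batch of observations for outliers is a routine multiple testing task. Given a reference sample of inliers, the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) applied to conformal p-values controls the FDR without distributional assumptions (Bates et al., 2023).

Verified inliers are often scarce. A small reference sample makes the rejection threshold noisy, and this noise costs power. Synthetic inliers could remove the noise, but their distribution may be wrong. Lee, Bashari, Dobriban and Romano (2026) address this with `SynthBH`, whose FDR is at most $\alpha+\varepsilon$ whatever the synthetic distribution. In their experiments with good synthetic data, its FDR is near $\alpha$ and its power exceeds that of real-data BH at the same FDR.

The user thus knows the price $\varepsilon$, but has no measure of what it buys, or of whether another method would get more for it. We ask: *how many real inliers can untrusted synthetic data replace at admission cost $\varepsilon$, and which guardrail achieves this?*

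## 2 The Value of the Admission Cost

**Setting.** We observe real inlier scores $X_1,\dots,X_n$, i.i.d. from $P$, synthetic scores $\tilde X_1,\dots,\tilde X_N$, i.i.d. from $Q$, and test scores $T_1,\dots,T_m$. All scores are independent, and *small* scores are suspicious. The $j$-th null hypothesis is $T_j\sim P$, and $m_0$ of the nulls are true. A procedure maps the scores to a rejection set $\mathcal R$, possibly using randomization.

**Definition 1.** A procedure is *$(\alpha,\varepsilon)$-valid* if, for all $P$, $Q$ and all outlier distributions,
$$\mathrm{FDR}\le \frac{m_0}{m}(\alpha+\varepsilon),\qquad\text{and}\qquad \mathrm{FDR}\le \frac{m_0}{m}\alpha\quad\text{whenever }Q=P.$$

**From cost to sample size.** For $\eta>0$, define $s=s(\eta)>0$ and $V(\eta)$ by
$$s-\frac{1-e^{-s^2}}{s}=\eta,\qquad V(\eta)=\frac{e^{-s^2}(1-e^{-s^2})}{s^2}.\tag{1}$$
Set $V(0)=1$ and $V(\infty)=0$. We show that, when $Q=P$, the best valid procedure performs asymptotically like BH with $n_{\rm eff}$ real inliers, where
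$$\frac1{n_{\rm eff}}=\frac1{n+N}+\Big(\frac1n-\frac1{n+N}\Big)V(\eta).\tag{2}$$
Here $\eta$ is the cost $\varepsilon$ in units of the calibration noise that pooling would remove; see (5). Thus $V(\eta)$ is the fraction of the benefit of pooling that must be given up.

**Why a new guardrail is needed.** `SynthBH` stays within real-data BH at level $\alpha+\varepsilon$ on every dataset. But the FDR is an expectation, and a suitably chosen data-dependent level only needs to be at most $\alpha+\varepsilon$ on average. Reaching (2) requires this extra freedom.

### 2.1 Key Contributions

**A procedure with both guarantees.** `TiltBH` is $(\alpha,\varepsilon)$-valid in finite samples (Theorem 1).

**The exact trade-off.** No valid procedure beats (2), even one designed for the true model (Theorem 2). `TiltBH` approaches (2) without knowing the model (Theorem 3).

**The limits of existing guardrails.** We compute the effective sample size of `SynthBH`, and show that each of its two guardrails is an obstacle to optimality (Theorem 4).

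## 3 Related Work

**Synthetic-powered inference.** Guardrails for synthetic data were developed for prediction sets by Bashari et al. (2025) and for monotone losses by Bashari et al. (2026). The latter paper also shows that some relaxation of the level is needed in its framework. The closest work is Lee et al. (2026), from which we take the problem and the comparison of power at equal FDR. Their theory gives the $\alpha+\varepsilon$ bound, and their power comparisons are empirical.

**Conformal outlier detection.** Mary and Roquain (2022) and Marandon et al. (2024) study when conformal BH approaches oracle power, and Gazin (2024) derives its Gaussian fluctuations. Our FDR proof adapts the leave-one-out argument of Marandon et al. (2024). Gao (2026) also chooses a BH level from data, using simulated nulls of known distribution to target a number of discoveries. Calibrating by a maximum over a binomial parameter, which uses the i.i.d. assumption beyond exchangeability, appears in Vovk (2025).

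**Doing well at a point.** Our limiting problem belongs to the tradition of limited-translation and robustly adaptive estimation (Efron and Morris, 1971; Bickel, 1984; Armstrong et al., 2025). The last step of our lower bound is the argument of Hammersley (1950) and Chapman and Robbins (1951); see also Brown and Low (1996). We reduce the FDR problem to a Gaussian problem with a one-sided bias constraint, for which that argument is exact. We then turn its equality case into a distribution-free procedure.

## 4 Synthetic-Powered Testing with an Average Guardrail

### 4.1 Notations

We write $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$, and $\Rightarrow$ for convergence in distribution. Throughout, $W$ is standard normal. The conformal p-value of $x$ against a sample $\mathcal D$ is
$$p_{\mathcal D}(x)=\frac{1+\#\{y\in\mathcal D:y\le x\}}{|\mathcal D|+1}.$$

### 4.2 Review of BH and `SynthBH`

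BH at level $a$ finds the largest $K\ge0$ such that at least $K$ of its $m$ inputs are at most $aK/m$, and rejects those inputs. Let $p$ and $\tilde p$ be the conformal p-value functions of the real and pooled samples. By Lee et al. (2026, Appendix B), `SynthBH` is BH at level $\alpha$ applied to the values $v(T_j)$, where
$$v=p\wedge\Big(\tilde p\vee\frac{\alpha}{\alpha+\varepsilon}\,p\Big).\tag{3}$$
Its rejection set lies between those of real-data BH at levels $\alpha$ and $\alpha+\varepsilon$.

### 4.3 The `TiltBH` Procedure

Suppose the real sample has unusually many scores in the tail. Its p-values are then too large, and raising the BH level would compensate. If the synthetic data were trusted, the right increase would be linear in the standardized discrepancy $w$ between the real and pooled tail frequencies. We replace this linear response by
$$g_\eta(w)=w-\frac{e^{-s^2}}{s}\big(e^{sw-s^2/2}-1\big),\qquad s=s(\eta).$$

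**Lemma 1.** *The map $\eta\mapsto s(\eta)$ is a continuous increasing bijection of $(0,\infty)$. Moreover,*
$$\mathbb E g_\eta(W)=0,\qquad \max_{u\in\mathbb R}\mathbb E g_\eta(W+u)=\eta,\qquad \operatorname{Var}\big(W-g_\eta(W)\big)=\frac{(s-\eta)^2}{e^{s^2}-1}=V(\eta).$$

Fix $\varepsilon>0$, a truncation level $M>0$, and a continuous $\chi:[0,1]\to[0,1]$ with compact support in $(0,1)$. Put $g_{\eta,M}=g_\eta\vee(-M)$, $n_0=\lceil n^{3/4}\rceil$ and $\nu=n-n_0+1$. For integers $0\le b\le\nu$ and $0\le\tilde b\le N$, let
$$q=\frac{b+\tilde b}{\nu+N},\qquad \hat\sigma^2=\frac{1-q}{q}\Big(\frac1\nu-\frac1{\nu+N}\Big),\qquad w=\frac{b/\nu-q}{q\hat\sigma},\qquad\hat\eta=\frac{\varepsilon}{\alpha\hat\sigma}.$$
Define $d_0(b,\tilde b)=\alpha\hat\sigma\chi(q)\,g_{\hat\eta,M}(w)$, with $d_0=0$ when $\chi(q)=0$.

Let $\mathbb E_{t,\tilde t}$ refer to independent $B\sim\mathrm{Bin}(\nu,t)$ and $\tilde B\sim\mathrm{Bin}(N,\tilde t)$. Center $d_0$ by setting
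$$d(b,\tilde b)=d_0(b,\tilde b)-\mathbb E_{t,t}\big[d_0(B,\tilde B)\mid B+\tilde B=b+\tilde b\big].$$
The conditional law is hypergeometric, so it does not depend on $t\in(0,1)$. Finally, let $\kappa$ be the largest number in $[0,1]$ such that
$$\kappa\max|d|\le\alpha/2,\qquad \kappa\max_{t,\tilde t\in[0,1]}\mathbb E_{t,\tilde t}\,d(B,\tilde B)\le\varepsilon.\tag{4}$$

> **Algorithm 1: `TiltBH`**
>
> **Input:** Real, synthetic and test scores. Levels $\alpha,\varepsilon$. Tuning parameters $M,\chi$.
>
> **Step 1:** Let $\mathcal D_0$ be the first $n_0$ real scores and $\mathcal D_1$ the rest.
>
> **Step 2:** Run BH at level $\alpha_0=\alpha(1+n^{-1/4})$ on the values $p_{\mathcal D_0}(T_j)$, obtaining $K_0$ rejections. Define the pilot region $A=\{x:p_{\mathcal D_0}(x)\le\alpha_0K_0/m\}$.
>
> **Step 3:** Compute $B=1+\#\{x\in\mathcal D_1:x\in A\}$, $\tilde B=\#\{i:\tilde X_i\in A\}$ and $\gamma=\alpha+\kappa\,d(B,\tilde B)$.
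>
> **Step 4:** Set $p_j=p_{\mathcal D_1}(T_j)$ if $T_j\in A$, and $p_j=\infty$ otherwise.
>
> **Return:** The rejection set of BH at level $\gamma$ on $(p_j)$.

### 4.4 Computational Complexity

The table $d$ and the constant $\kappa$ do not depend on the data. Computing $\kappa$ requires maximizing one polynomial over the unit square, and any upper bound on that maximum preserves validity. The remaining work is sorting and two BH runs.

### 4.5 Theoretical Guarantee

**Theorem 1 (`TiltBH` controls the FDR at both levels).** *For all $n,N,m\ge1$, Algorithm 1 is $(\alpha,\varepsilon)$-valid.*

**Remark 1.** Lee et al. (2026) allow any synthetic sample that is independent of the other data. To cover this case, replace the second maximum in (4) by $\max_{t,\tilde b}\mathbb E\,d(\mathrm{Bin}(\nu,t),\tilde b)$. This variant is $(\alpha,\varepsilon)$-valid and satisfies the $\alpha+\varepsilon$ bound in that generality. Theorem 3 below holds for it when $N/n\to\infty$.

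## 5 Optimal Use of the Admission Cost

We evaluate power when $Q=P$ is continuous, on the scale where $P$ is uniform on $[0,1]$. Validity is still required for every $P$ and $Q$.

Each test point is independently an inlier with probability $\pi_0\in(0,1)$. Otherwise, with probability $\pi_1=1-\pi_0$, it has distribution function $G$. The power $\mathrm{Pow}$ is the expected number of detected outliers divided by $m\pi_1$. Put
$$H(t)=\pi_0t+\pi_1G(t),\qquad f(t)=t/H(t),\qquad f(0)=0.$$
As $m\to\infty$, rejecting the scores below $t$ gives FDR $\pi_0f(t)$ and power $G(t)$.

**Assumption 1.**

(i) $G$ is continuous and concave on $[0,1]$, with $G(0)=0$ and $G(1)=1$. There is $t_0\in(0,1)$ with $f(t_0)=\alpha$, near which $G$ is $C^2$, and $G'(t_0)>0>G''(t_0)$.

It follows that $f$ is nondecreasing and $f'(t_0)>0$. Hence the *oracle power curve* $\Pi=G\circ f^{-1}$ is $C^2$ near $\alpha$, with slope $\mu=\Pi'(\alpha)>0$.

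(ii) $\Pi''(\alpha)<0$, and $\rho(t):=G(t_0)-G(t)+\mu(f(t)-\alpha)>0$ for all $t\in[0,1]\setminus\{t_0\}$.

Part (ii) says that the oracle curve lies below its tangent at $\alpha$, so that noise in the threshold is harmful. For example, take $G(t)=t^{1/10}$, $\pi_1=0.05$ and $\alpha=0.1$. Then $\Pi(a)=(a\pi_1/(1-a\pi_0))^{1/9}$ is strictly concave up to $a\approx0.47$ and convex afterwards. Its tangent at $\alpha$ reaches about $1.18>\Pi(1)$ at $a=1$, so (ii) holds.

Let $\tau^2=(1-t_0)/t_0$ and $\sigma_n^2=\tau^2\{1/n-1/(n+N)\}$. We fix the model and $\alpha$, and let $n\to\infty$ with
$$\frac mn\to\infty,\qquad \frac{N}{n+N}\to\omega\in(0,1],\qquad \frac{\varepsilon}{\alpha\sigma_n}\to\eta\in[0,\infty].\tag{5}$$
Assumption 1 and (5) are in force for the rest of this section.

**Definition 2.** The *power gap* of a procedure is $\Delta=\Pi(\mathrm{FDR}/\pi_0)-\mathrm{Pow}$, its shortfall from the oracle at the same FDR. A sequence of procedures *uses its level* if $\mathrm{FDR}=\pi_0\alpha+o(n^{-1/2})$ in the model above.

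Put $c_0=\tfrac12|\Pi''(\alpha)|\alpha^2\tau^2$. Real-data BH has $\Delta\sim c_0/n$, by Theorem 4(a) with $\varepsilon=0$. We therefore define $n_{\rm eff}=c_0/\Delta$.

**Theorem 2 (Lower bound).** *Every sequence of $(\alpha,\varepsilon)$-valid procedures that uses its level satisfies*
$$\liminf_{n\to\infty} n\Delta\ \ge\ c_0\{1-\omega+\omega V(\eta)\}.$$
*The same lower bound holds for $\liminf n\{\Pi(\alpha)-\mathrm{Pow}\}$ for every valid sequence, whether or not it uses its level.*

**Theorem 3 (`TiltBH` is optimal).** *Let $0<\eta<\infty$ and $\chi(t_0)=1$. For each $M$, `TiltBH` uses its level, and*
$$\lim_{M\to\infty}\limsup_{n\to\infty} n\Delta=c_0\{1-\omega+\omega V(\eta)\}.$$
*Moreover, for each $M$, its power tends to $\Pi(\alpha)$ under any sequence of synthetic distributions.*

These two theorems establish (2). At $\eta=0$, real-data BH is optimal. At $\eta=\infty$, the bound is approached by running `TiltBH` with a smaller cost.

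For $0<\eta<\infty$, let $k$ solve $\mathbb E(W\vee k)=\eta$, and put $V_{\rm cap}(\eta)=\operatorname{Var}(W\vee k)$. For $\eta\in[0,\infty]$, put $V_{\rm SBH}(\eta)=\operatorname{Var}\{W-(W_+\wedge\eta)\}$.

**Theorem 4 (Existing guardrails).**

*(a) `SynthBH` satisfies*
$$\mathrm{FDR}=\pi_0\alpha\{1+\sigma_n\mathbb E(W_+\wedge\eta)\}+o(n^{-1/2}),\qquad n\Delta\to c_0\{1-\omega+\omega V_{\rm SBH}(\eta)\}.$$
*For all $\omega$ and $\eta$, it has $\lim n_{\rm eff}/n\le 2\pi/(\pi-1)<2.94$.*

*(b) If a valid sequence uses its level and always contains real-data BH at level $\alpha$, then $\liminf n\Delta\ge c_0$.*

*(c) Let $0<\eta<\infty$. If a valid sequence uses its level and is always contained in real-data BH at level $\alpha+\varepsilon$, then*
$$\liminf n\Delta\ge c_0\{1-\omega+\omega V_{\rm cap}(\eta)\}.$$
*We have $V_{\rm cap}(\eta)>V(\eta)$. As $\eta\to\infty$, $\log V_{\rm cap}(\eta)\sim-\eta^2/2$ and $\log V(\eta)\sim-\eta^2$.*

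By (a), `SynthBH` spends part of the admission cost even on perfect synthetic data. This is consistent with its published guarantee. Part (b) shows why it happens: a procedure that keeps every real-data discovery gains nothing unless its FDR rises. Part (c) shows that removing this lower guardrail and retuning the level still does not reach the optimum.

## 6 Numerical Comparison

The table evaluates the three limiting factors. Each entry is the fraction of the benefit of pooling that is lost.

| $\eta$ | 0.25 | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| `SynthBH`, $V_{\rm SBH}$ | 0.82 | 0.67 | 0.48 | 0.35 | 0.34 |
| Bound for capped rules, $V_{\rm cap}$ | 0.49 | 0.27 | 0.084 | 0.0058 | 0 |
| Optimum, $V$ | 0.34 | 0.15 | 0.030 | 0.0005 | 0 |

For instance, take $N\gg n$ and $\eta=1$. `SynthBH` multiplies the real sample size by about $2.1$, a capped rule by at most about $12$, and the optimal rule by about $33$.

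## 7 Discussion

Formula (2) converts the admission cost into a number of real observations, which gives a basis for choosing $\varepsilon$. The FDR guarantees hold in finite samples, but the optimality is asymptotic and we have not evaluated `TiltBH` on data. Theorem 3 concerns power at equal FDR. It does not identify the $1/n$ term of the unadjusted power, which also depends on the rounding of conformal p-values. Open directions include the regime $m\asymp n$ and optimal power when $Q$ is close to, but different from, $P$.

## References

- Armstrong, T., Kline, P., and Sun, L. (2025). Adapting to misspecification. *Econometrica*.
- Bashari, M., Lotan, R. M., Lee, Y., Dobriban, E., and Romano, Y. (2025). Synthetic-powered predictive inference. *NeurIPS*.
- Bashari, M., Lee, Y., Lotan, R. M., Dobriban, E., and Romano, Y. (2026). General synthetic-powered inference. *ICML*. arXiv:2509.20345.
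- Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.*
- Benjamini, Y., and Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B*.
- Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.*
- Brown, L. D., and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*
- Chapman, D. G., and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*
- Efron, B., and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *JASA*.
- Gao, Z. (2026). Discovery-targeted false discovery rate control. arXiv:2611.30031.
- Gazin, U. (2024). Asymptotics for conformal inference. arXiv:2409.12019.
- Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*
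- Hammersley, J. M. (1950). On estimating restricted parameters. *JRSS B*.
- Lee, Y., Bashari, M., Dobriban, E., and Romano, Y. (2026). Synthetic-powered multiple testing with FDR control. arXiv:2602.16690.
- Marandon, A., Lei, L., Mary, D., and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.*
- Mary, D., and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Statist.*
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The function $s-(1-e^{-s^2})/s$ has limits $0$ and $\infty$ at the ends of $(0,\infty)$. Its derivative $1+(1-e^{-s^2})/s^2-2e^{-s^2}$ is positive, because $(1-e^{-x})/x>e^{-x}$ for $x>0$. Next,
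$$\mathbb Eg_\eta(W+u)=u-e^{-s^2}(e^{su}-1)/s.$$
This vanishes at $u=0$, is concave, and is maximized at $u=s$, where it equals $\eta$. Finally, $\operatorname{Var}(e^{sW-s^2/2})=e^{s^2}-1$ and $s-\eta=e^{-s^2}(e^{s^2}-1)/s$, which give the variance identities. ∎

### A.2 Proof of Theorem 1

Lowering inputs that BH rejects does not change its number $K$ of rejections. Indeed, for each $k\ge K$, the number of inputs at or below the $k$-th critical value is unchanged.

**Leave-one-out quantities.** Fix a true null $j$. Let $A^j$ be the pilot region obtained when the $j$-th input in Step 2 is replaced by $0$. It depends only on $\mathcal D_0$ and the other test scores.

Let $\mathcal B$ be the multiset $\mathcal D_1\cup\{T_j\}$, of size $\nu$. Let $B^j$ and $\tilde B^j$ count the elements of $\mathcal B$ and of the synthetic sample in $A^j$. Put $\gamma^j=\alpha+\kappa d(B^j,\tilde B^j)$, which is positive by (4).

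Set $p'_j=0$. For $l\ne j$, set $p'_l=\#\{x\in\mathcal B:x\le T_l\}/\nu$ if $T_l\in A^j$, and $p'_l=\infty$ otherwise. Let $K^j\ge1$ be the number of rejections of BH at level $\gamma^j$ on $(p'_l)$.

**Comparison with the procedure.** Suppose $j\in\mathcal R$. Then $T_j\in A$, so the pilot rejects $j$. Hence $A=A^j$ and $\gamma=\gamma^j$. For $l\ne j$ with $T_l\ge T_j$, we have $p'_l=p_l$. If $T_l<T_j$, then $T_l\in A$ and $p'_l\le p_l\le p_j$, so $l\in\mathcal R$. Thus $(p'_l)$ is obtained by lowering rejected inputs, and $|\mathcal R|=K^j$. It follows that
$$\frac{\mathbf 1\{j\in\mathcal R\}}{|\mathcal R|\vee1}\le\frac{\mathbf 1\{p_{\mathcal D_1}(T_j)\le\gamma^jK^j/m\}}{K^j}.$$

**Taking expectations.** Condition on $\mathcal B$, $\mathcal D_0$, the synthetic sample and the other test scores. This fixes $\gamma^j$ and $K^j$, and makes $T_j$ a uniform draw from $\mathcal B$. So $p_{\mathcal D_1}(T_j)$ is conditionally super-uniform, and the right side has expectation at most $\mathbb E\gamma^j/m$.

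Given $A^j$, the counts $B^j$ and $\tilde B^j$ are independent binomials with success probabilities $P(A^j)$ and $Q(A^j)$. By (4), $\mathbb E\gamma^j\le\alpha+\varepsilon$. If $Q=P$, the centering of $d$ gives $\mathbb E\gamma^j=\alpha$. Summing over the true nulls proves the theorem. For the $\alpha+\varepsilon$ bound in Remark 1, condition on $\tilde B^j$ as well. ∎

### A.3 Preliminaries for the Power Analysis

We use three standard facts.

1. An empirical distribution function based on $k$ i.i.d. points has uniform error above $x$ with probability at most $2e^{-2kx^2}$ (the DKW inequality; Massart, 1990).
2. The uniform empirical process is asymptotically equicontinuous (van der Vaart, 1998, Chapter 19).
3. A standardized hypergeometric variable is asymptotically normal when its variance diverges (Hájek, 1960).

Below, $c$ and $C$ are positive constants that do not depend on $n$.

**Gaussian coordinates.** Let $\hat P$ and $\hat Q$ be the real and synthetic empirical distribution functions. Define
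$$Z_n=\frac{\sqrt n(\hat P(t_0)-t_0)}{t_0\tau},\qquad \tilde Z_n=\frac{\sqrt N(\hat Q(t_0)-t_0)}{t_0\tau},$$
$$W_n=\sqrt\omega Z_n-\sqrt{1-\omega}\,\tilde Z_n,\qquad \bar W_n=\sqrt{1-\omega}\,Z_n+\sqrt\omega\tilde Z_n.$$
Then $(W_n,\bar W_n)$ converges to a pair $(W,\bar W)$ of independent standard normals, jointly with $Z_n\Rightarrow Z=\sqrt\omega W+\sqrt{1-\omega}\,\bar W$.

**Rewriting the gap.** Let $\ell=1/H'$, taken nondecreasing, so that $0\le\ell\le1/\pi_0$. Given the scores, test point $j$ is null with probability $\pi_0\ell(T_j)$. For any procedure, put
$$r=\frac{|\mathcal R|}{m},\qquad\hat t=H^{-1}(r),\qquad F=\frac{\sum_{j\in\mathcal R}\ell(T_j)}{|\mathcal R|\vee1}.$$
Then $\mathrm{FDR}=\pi_0\mathbb EF$ and $\mathrm{Pow}=\mathbb E[r(1-\pi_0F)]/\pi_1$. Define the bounded loss
$$\Lambda=\Pi(\alpha)-r(1-\pi_0F)/\pi_1+\mu(F-\alpha).$$
If $\mathbb EF\to\alpha$, Taylor's theorem gives
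$$\Delta=\mathbb E\Lambda-\big(\tfrac12|\Pi''(\alpha)|+o(1)\big)(\mathbb EF-\alpha)^2.\tag{6}$$
It also gives $\rho(t)\sim\frac12|\Pi''(\alpha)|(f(t)-\alpha)^2$ as $t\to t_0$. Since $\rho$ is bounded, lower semicontinuous and positive away from $t_0$,
$$c(t-t_0)^2\le\rho(t)\le C(t-t_0)^2\qquad\text{on }[0,1].\tag{7}$$

**Removing the test-sample noise.** Let $\hat H$ be the empirical distribution function of the test scores, and let $\zeta=\sup|\hat H-H|$. By DKW, $\mathbb E\zeta^k=O(m^{-k/2})=o(n^{-k/2})$ for each $k>0$. Put
$$\xi(t)=\int\{(\ell-\ell(t))\wedge0\}\,d(\hat H-H).$$
The integral of a monotone function against $\hat H-H$ is at most $\zeta$ times the length of its range, in absolute value. Hence
$$\mathbb E\xi(t_0)=0,\qquad|\xi(t)|\le C\zeta,\qquad|\xi(t)-\xi(t_0)|\le\zeta|\ell(t)-\ell(t_0)|\le C\zeta|t-t_0|.$$

The sum $\sum_{j\in\mathcal R}(\ell(T_j)-\ell(t))$ is smallest when $\mathcal R=\{j:T_j\le t\}$. Therefore
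$$rF\ge t+(r-H(t))\ell(t)+\xi(t),\tag{8}$$
with equality for that set. Taking $t=\hat t$ shows that the bounded variable $S=rF-\hat t-\xi(\hat t)$ is nonnegative.

For $r>0$, direct substitution gives $\Lambda=\rho(\hat t)+\beta(r)(rF-\hat t)$, where $\beta(r)=\pi_0/\pi_1+\mu/r\ge\mu$. Put $\beta_0=\beta(H(t_0))$ and $r_0=\pi_1\rho(0)/2$, so that $0<r_0<H(t_0)$. On $\{r\ge r_0\}$,
$$\Lambda=\rho(\hat t)+\beta(r)S+\beta_0\xi(t_0)+O(\zeta|\hat t-t_0|),\qquad|F-f(\hat t)|\le C(S+\zeta).\tag{9}$$
On $\{r<r_0\}$, we have $\Lambda\ge\rho(0)-r/\pi_1\ge\rho(0)/2$.

**Lemma 2.** *Run BH at level $\alpha$ on the values $v_n(T_j)$, where $v_n$ is a random nondecreasing function. Put $D=\sup_{t\in[0,1]}|v_n(t)-t|$.*

*(i) The rejection set is $\{j:T_j\le t^*\}$ for some $t^*$ with $|t^*-t_0|\le C(D+\zeta)$.*

*(ii) Suppose $\mathbb ED^4=O(n^{-2})$. Suppose also that there are $Y_n\Rightarrow Y$ such that $\sqrt n(v_n(t_n)-t_n)/(t_0\tau)=Y_n+o_P(1)$ whenever $t_n\to t_0$ in probability. Then*
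$$\frac{\sqrt n(\alpha-f(\hat t))}{\alpha\tau}=Y_n+o_P(1),\qquad \frac{\mathrm{FDR}}{\pi_0}=\alpha-\frac{\alpha\tau\,\mathbb EY+o(1)}{\sqrt n},\qquad n\Delta\to c_0\operatorname{Var}Y.$$

*Proof.* (i) The threshold $t^*$ is the largest test score at which $v_n-\alpha\hat H\le0$, or $0$ if there is none. The function $v_n-\alpha\hat H$ is within $D+\zeta$ of $\phi(t)=t-\alpha H(t)$.

Now $\phi$ is convex, vanishes at $0$ and $t_0$, and has $\phi'(t_0)>0$. So $\phi(t)\ge c(t-t_0)$ for $t\ge t_0$, and $\phi(t)\le-c(t_0-t)$ on $[t_0/2,t_0]$. Every subinterval of $[0,1]$ longer than $2\zeta/\pi_0$ contains a test score. These facts give the bound when $D+\zeta$ is below a small constant. Otherwise it holds by enlarging $C$.

(ii) Since $r=\hat H(t^*)$, we have $|\hat t-t^*|\le\zeta/\pi_0$. With probability tending to one, there is a next test score $t^+>t^*$, and $t^+-t^*\le2\zeta/\pi_0$. The function $v_n-\alpha\hat H$ is nonpositive at $t^*$ and positive at $t^+$. Both values equal
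$$\phi(\hat t)+t_0\tau Y_n/\sqrt n+o_P(n^{-1/2}).$$
As $f(\hat t)-\alpha=\phi(\hat t)/H(\hat t)$, the first claim follows.

Equality in (8) at $t^*$ and convexity of $H^{-1}$ give $rF\le\hat t+\xi(t^*)$. Hence $S\le C\zeta(D+\zeta)$, whose mean is $o(1/n)$. By (i), $\mathbb P(r<r_0)=O(n^{-2})$ and $n(\hat t-t_0)^2$ is uniformly integrable. Now (7) and (9) yield $\mathbb EF=\mathbb Ef(\hat t)+o(n^{-1/2})$ and $n\mathbb E\Lambda\to c_0\mathbb EY^2$. The former gives the FDR expansion, and (6) gives the limit of $n\Delta$. ∎

### A.4 Proof of Theorem 2

Suppose the sequence uses its level. By (6), $n\Delta=n\mathbb E\Lambda+o(1)$. We may assume that the lower limit is below $+\infty$, and we pass to a subsequence attaining it.

**Passing to a limit.** Fix $\delta\in(0,1)$. By (7), $C\zeta|\hat t-t_0|\le\delta\rho(\hat t)+C_\delta\zeta^2$. On $\{r<r_0\}$, we have $\Lambda-\beta_0\xi(t_0)\ge\rho(0)/4-C\zeta^2$. Since $\mathbb E\xi(t_0)=0$, (9) gives
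$$\mathbb E\Lambda\ge\mathbb E\big[\{(1-\delta)\rho(\hat t)+\mu S\}\mathbf 1\{r\ge r_0\}\big]+\tfrac14\rho(0)\,\mathbb P(r<r_0)-o(1/n).\tag{10}$$
Thus $\mathbb P(r<r_0)$, $\mathbb E(\hat t-t_0)^2$ and $\mathbb ES$ are all $O(1/n)$. As $S$ is bounded, $\mathbb ES^2=O(1/n)$ too. By (9), the variables
$$Y_n:=\frac{\sqrt n(\alpha-F)}{\alpha\tau}=\frac{\sqrt n(\alpha-f(\hat t))}{\alpha\tau}+o_P(1)\tag{11}$$
are bounded in $L^2$.

Along a further subsequence, $(Y_n,W_n,\bar W_n)\Rightarrow(Y,W,\bar W)$. We have $\mathbb EY=0$ because the sequence uses its level. Applying Fatou's lemma in (10) and letting $\delta\downarrow0$ gives
$$\lim n\Delta\ge c_0\mathbb EY^2.\tag{12}$$

**Perturbing the inliers while fixing the test distribution.** Let $\psi=1$ on $[0,t_0]$ and $\psi=-t_0/(1-t_0)$ on $(t_0,1]$. Then $\int\psi=0$ and $\int\psi^2=\tau^{-2}$. Give the inliers, the synthetic scores and the outliers the respective densities
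$$1+\theta\psi,\qquad1+\tilde\theta\psi,\qquad G'-\theta\pi_0\psi/\pi_1.$$
These are densities for small $\theta\ge0$ and small $|\tilde\theta|$, because $G'\ge G'(t_0)>0$ on $[0,t_0]$.

The test scores still have law $H$. So the likelihood ratio of the observed data, relative to the original model, is
$$L=\prod_{i\le n}(1+\theta\psi(X_i))\prod_{i\le N}(1+\tilde\theta\psi(\tilde X_i)).$$
The conditional null probability becomes $\pi_0(1+\theta\psi)\ell$. Hence the perturbed FDR is
$$\pi_0\mathbb E[L(F+\theta J)],\qquad J=\frac{\sum_{j\in\mathcal R}\ell(T_j)\psi(T_j)}{|\mathcal R|\vee1}.\tag{13}$$

The bounded variable $J$ tends to $\alpha$ in probability. To see this, write $\ell_0=\ell(t_0)$. Since $r\to H(t_0)$ and $F\to\alpha$ in probability,
$$\frac1m\sum_{j\in\mathcal R}(\ell(T_j)-\ell_0)_+\le rF-r\ell_0+\int(\ell_0-\ell)_+\,d\hat H\ \to\ 0$$
in probability. Because $\ell>\ell_0$ on $(t_0,1]$, only $o_P(m)$ rejected scores exceed $t_0$. So $J-F=o_P(1)$.

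**Two directions.** For fixed $u>0$, consider
$$\text{(I)}\quad\theta=\tilde\theta=\frac{u\tau}{\sqrt{n+N}},\qquad\qquad\text{(II)}\quad\theta=u\sigma_n,\quad\tilde\theta=-\frac nN\theta.$$
In both cases $n\theta^2+N\tilde\theta^2=u^2\tau^2$. Since $\int(1+\theta\psi)^4\le1+C\theta^2$, the ratio $L$ is bounded in $L^4$. Thus $LY_n$ is uniformly integrable, and $\mathbb E[LJ]\to\alpha$.

We have $\sum_i\psi(X_i)=\sqrt nZ_n/\tau$ and $\sum_i\psi(\tilde X_i)=\sqrt N\tilde Z_n/\tau$. Expanding the logarithm gives $\log L=u\bar W_n-u^2/2+o_P(1)$ in case (I), and $\log L=uW_n-u^2/2+o_P(1)$ in case (II).

In case (I) the synthetic law is correct, so (13) is at most $\pi_0\alpha$. In case (II), it is at most $\pi_0(\alpha+\varepsilon)$. Passing to the limit,
$$\mathbb E[Ye^{u\bar W-u^2/2}]\ge u\sqrt{1-\omega},\qquad\mathbb E[Ye^{uW-u^2/2}]\ge\sqrt\omega\,(u-\eta).$$
Subtract $\mathbb EY=0$ from the first inequality, divide by $u$, and let $u\downarrow0$. This gives
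$$\mathbb E[Y\bar W]\ge\sqrt{1-\omega}.\tag{14}$$

The variables $\bar W$ and $e^{uW-u^2/2}-1$ are orthogonal. By Bessel's inequality,
$$\mathbb EY^2\ge1-\omega+\omega\frac{(u-\eta)_+^2}{e^{u^2}-1}.$$
Take $u=s(\eta)$ if $0<\eta<\infty$, let $u\downarrow0$ if $\eta=0$, and drop the last term if $\eta=\infty$. With Lemma 1 and (12), this proves the first claim.

**Unadjusted power.** For any valid sequence,
$$\Pi(\alpha)-\mathrm{Pow}=\mathbb E\Lambda+\mu(\alpha-\mathbb EF).$$
The first term is at least $-o(1/n)$ by (10), which holds for all procedures. The second is nonnegative by validity. Along any subsequence on which the left side is $O(1/n)$, the procedures therefore use their level. The first claim then applies, and $\Pi(\alpha)-\mathrm{Pow}\ge\Delta$. ∎

### A.5 Proof of Theorem 3

For $q$ in the support of $\chi$ and large $n$, $\hat\eta$ lies in a fixed compact interval $I\subset(0,\infty)$. Hence $\max|d|=O(n^{-1/2})$, and the first constraint in (4) is eventually inactive.

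**The constant $\kappa$ is close to one.** Uniformly over $y\in I$, the function $g_y(w)$ is bounded above and tends to $-\infty$ as $|w|\to\infty$. So $(y,u)\mapsto\mathbb Eg_{y,M}(W+u)$ is continuous on $I\times[-\infty,\infty]$, with value $-M$ at $u=\pm\infty$.

By Lemma 1 and monotone convergence, $(\mathbb Eg_{y,M}(W+u)/y-1)_+$ decreases pointwise to zero as $M\to\infty$. By Dini's theorem, its maximum $\delta_M$ tends to zero. Also, $\mathbb Eg_{y,M}(W)\ge0$.

Take any sequence $(t_n,\tilde t_n)$ in $[0,1]^2$. Pass to a subsequence on which it converges and $\sqrt n(t_n-\tilde t_n)$ converges in $[-\infty,\infty]$. Under $\mathbb E_{t_n,\tilde t_n}$, the frequency $q$ converges in probability to a constant $\bar q$. If $\chi(\bar q)=0$, then $\mathbb E_{t_n,\tilde t_n}d/\varepsilon\to0$.

Otherwise $\bar q\in(0,1)$, and $\hat\eta$ converges in probability to some $y\in I$. We also have $w\Rightarrow W+u$ for some $u\in[-\infty,\infty]$. This follows from the binomial central limit theorem if $\sqrt n(t_n-\tilde t_n)$ stays bounded, and from Chebyshev's inequality if it does not. Under the hypergeometric law used for centering, $w\Rightarrow W$. By bounded convergence,
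$$\frac{\mathbb E_{t_n,\tilde t_n}d}{\varepsilon}\to\chi(\bar q)\,\frac{\mathbb Eg_{y,M}(W+u)-\mathbb Eg_{y,M}(W)}{y}\le1+\delta_M.$$
Therefore $\liminf_n\kappa\ge1/(1+\delta_M)$.

If $\omega=1$, the synthetic count contributes nothing to the limiting variance of $w$. The same argument then applies with that count fixed, as needed for Remark 1.

**The pilot restriction is negligible.** Let $v_n=(\alpha/\gamma)p_{\mathcal D_1}$, and let $t^*$ be its threshold from Lemma 2. The bound $|\gamma-\alpha|=O(n^{-1/2})$ is deterministic, so $\mathbb ED^4=O(n^{-2})$ for any synthetic data.

By DKW, outside an event of probability $o(1/n)$, the empirical distribution functions of $\mathcal D_0$, $\mathcal D_1$ and the test sample all have error at most $n^{-1/3}$. In that case, for large $n$, $t^*$ is a test score within $O(n^{-1/3})$ of $t_0$, and
$$p_{\mathcal D_0}(t^*)\le v_n(t^*)+Cn^{-1/3}\le\alpha\hat H(t^*)+Cn^{-1/3}\le\alpha_0\hat H(t^*).$$
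So the pilot rejects $t^*$, and `TiltBH` returns exactly $\{j:T_j\le t^*\}$. Its FDR and power thus differ by $o(1/n)$ from those of the rule in Lemma 2. Part (i) of that lemma gives $\mathrm{Pow}\to G(t_0)=\Pi(\alpha)$ for any synthetic data.

**The limit when $Q=P$.** Lemma 2(i), applied to $(\alpha/\alpha_0)p_{\mathcal D_0}$, gives $K_0/m\to H(t_0)$ in probability. So the right endpoint of $A$ tends to $t_0$. By equicontinuity and $n_0=o(n)$, the statistics in Step 3 satisfy
$$q=t_0+o_P(1),\qquad\hat\eta=\eta+o_P(1),\qquad w=W_n+o_P(1).$$
Consider a subsequence on which $\kappa\to\kappa_*\in[1/(1+\delta_M),1]$. Along it,
$$\gamma/\alpha=1+\kappa_*\sigma_n\{g_{\eta,M}(W_n)-\mathbb Eg_{\eta,M}(W)\}+o_P(n^{-1/2}).$$
Lemma 2(ii) therefore applies with
$$Y=Z-\sqrt\omega\,\kappa_*\{g_{\eta,M}(W)-\mathbb Eg_{\eta,M}(W)\}.$$
Since $\mathbb EY=0$ along every such subsequence, the procedure uses its level. Moreover,
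$$\operatorname{Var}Y=1-\omega+\omega\operatorname{Var}\{W-\kappa_*g_{\eta,M}(W)\}.$$
As $M\to\infty$, $\kappa_*\to1$ uniformly over subsequences, and $g_{\eta,M}(W)\to g_\eta(W)$ in $L^2$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 4

(a) The function (3) is nondecreasing and lies between $p\wedge\tilde p$ and $p$, so $\mathbb ED^4=O(n^{-2})$. On the scale of Lemma 2(ii), the functions $p$, $\tilde p$ and $\alpha p/(\alpha+\varepsilon)$ have joint limits
$$Z,\qquad Z-\sqrt\omega W,\qquad Z-\sqrt\omega\eta,$$
where the last is $-\infty$ if $\eta=\infty$. The lemma thus applies with $Y=Z-\sqrt\omega(W_+\wedge\eta)$, which gives both expansions.

Since $W-(W_+\wedge\eta)=(W\wedge0)+(W-\eta)_+$,
$$V_{\rm SBH}(\eta)=\frac12+\mathbb E(W-\eta)_+^2-\Big\{\frac1{\sqrt{2\pi}}-\mathbb E(W-\eta)_+\Big\}^2\ge\frac{\pi-1}{2\pi}.$$
This gives the bound on $n_{\rm eff}/n$.

For (b) and (c), take the subsequential limit $Y$ from Section A.4. It satisfies $\mathbb EY=0$, (12) and (14). Note that $f(\hat t)$ is nondecreasing in $|\mathcal R|$.

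(b) Comparing (11) with Lemma 2(ii) for $v_n=p$ gives $Y\le Z$ almost surely. Both have mean zero, so $Y=Z$ and $\mathbb EY^2=1$.

(c) The same comparison for $v_n=\alpha p/(\alpha+\varepsilon)$ gives $Y\ge Z-\sqrt\omega\eta$. Put $U=(W\vee k)-\eta$. This variable has mean zero, differs from $(W-k)_+$ by a constant, and equals $W-\eta$ when $W>k$. Hence
$$\mathbb E[YU]=\mathbb E[Y(W-k)_+]\ge\sqrt\omega\,\mathbb E[(W-\eta)(W-k)_+]=\sqrt\omega\,V_{\rm cap}(\eta).$$
Bessel's inequality for $\bar W$ and $U$, together with (14), gives $\mathbb EY^2\ge1-\omega+\omega V_{\rm cap}(\eta)$.

For strictness, with $s=s(\eta)$,
$$\mathbb E[U(e^{sW-s^2/2}-1)]=\mathbb E[(W+s)\vee k]-\eta>s-\eta>0.$$
By Cauchy–Schwarz, $V_{\rm cap}(\eta)>(s-\eta)^2/(e^{s^2}-1)=V(\eta)$.

Finally, as $\eta\to\infty$, both $s-\eta$ and $k-\eta$ tend to zero. Formula (1) gives $\log V(\eta)\sim-\eta^2$. The Gaussian tail estimate $\operatorname{Var}\{(W-k)_+\}\sim\sqrt{2/\pi}\,k^{-3}e^{-k^2/2}$ gives $\log V_{\rm cap}(\eta)\sim-\eta^2/2$. ∎
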